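# A SQUARE-ROOT LAW FOR APPROXIMATING THE RIEMANNIAN FRANK–WOLFE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian Frank–Wolfe methods call an oracle that optimizes a linear function of the logarithm map over a geodesically convex set. We ask how well this oracle can be approximated from other access to the set. Suppose the sectional curvature is at most $K$ in absolute value and the injectivity radius is at least $\pi/\sqrt K$. For an $\alpha$-strongly convex set of diameter at most $D\le1/\alpha$, put $\chi=\sqrt{\alpha/(KD)}$. When the normalized Frank–Wolfe gap is at least $\varepsilon D$, we attain the fraction $\frac16\min\{1,\chi\}$ of it. The number of separation queries is quadratic in the dimension and polylogarithmic in $1/(\alpha D\varepsilon)$.

We then prove that this order is optimal on positive definite matrices, rotation groups, and Grassmannians of rank at least two. If $\alpha D\le1/32$, and $\sqrt KD\le1/4$ in the two compact cases, attaining the fraction $10^4\chi$ takes a number of queries exponential in the matrix size. This bound is unconditional, allows randomization, and holds even if one query minimizes an arbitrary geodesically convex function over the set. In Euclidean space, by contrast, one projection approximates the oracle to any accuracy. We also obtain matching bounds without strong convexity, and show that on locally symmetric spaces the oracle is a convex program once $\chi\ge1$.

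## 1 INTRODUCTION

We consider the subproblem on which every Riemannian Frank–Wolfe step depends. Given a point $x$ of a geodesically convex set $\mathcal C$ and a descent direction $u$, the method needs a maximizer of $q\mapsto\langle u,\operatorname{Log}_xq\rangle$ over $\mathcal C$ (Weber & Sra, 2023). Constrained averaging of covariance matrices or rotations is a typical application. The maximum is the Frank–Wolfe gap, which also serves as the stopping criterion.

The method is attractive when this subproblem is cheaper than a projection. In Euclidean space it is often much cheaper (Combettes & Pokutta, 2021) and never substantially more expensive. Projecting one distant point solves it to any prescribed accuracy (Woodstock, 2025; see Hu, 2026, for inexact projections). Polynomially many separation queries also suffice (Grötschel et al., 1988). On a manifold, however, the subproblem can be nonconvex, as Weber & Sra (2023) point out.

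Convergence analyses take a solution as given. Scieur et al. (2026) introduce strongly convex sets on manifolds, prove faster rates over them, and show that sufficiently small balls have strongly convex logarithmic images. Anonymous (2026) uses the balls that such a set contains around its chords to certify inexact updates. That work assumes an oracle whose error tends to zero and names its certification as a next step. It also leaves open whether geodesic strong convexity passes to logarithmic images.

Other complexity results concern different tasks. Hu et al. (2023) obtain separation from the Riemannian oracle, the reverse of the reduction studied here. Grimmer & Liu (2026) count calls to a given Euclidean oracle. The hardness results of Lai et al. (2025) do not impose geodesic convexity. Riemannian ellipsoid methods treat geodesically convex objectives in constant curvature (Criscitiello et al., 2023) and on locally symmetric spaces (arXiv:2612.25727).

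This leaves the following question.

*What fraction of the Riemannian Frank–Wolfe gap can be attained efficiently on a set over which convex optimization is easy?*

**Contributions.** First, we construct an approximate oracle with a proved guarantee (Section 3). Under curvature and injectivity bounds, it attains a fraction of order $\min\{1,\sqrt{\alpha/(KD)}\}$ on $\alpha$-strongly convex sets, given a lower bound on the gap. On general convex sets with gap at least $\varepsilon D$, the fraction is of order $\min\{1,\sqrt{\varepsilon/(KD^2)}\}$. Section 4 derives a feasible $O(1/k)$ method for smooth convex objectives on strongly convex sets that accesses the set only through separation.

Second, we prove that both orders are optimal on the matrix manifolds above, in the parameter ranges of Theorem 5.2. The hard sets can have arbitrarily small diameter. On them, one accurate call to the linear oracle costs exponentially many complete solutions of convex problems over the same set. Estimating the gap beyond the same order is NP-hard for an explicit family.

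Third, we identify cases in which the obstruction weakens or disappears. On locally symmetric spaces, logarithmic images are convex when $KD\le\alpha\le1/D$. Within a hemisphere centred at $x$, the oracle is a quasiconvex program. In hyperbolic space, the query threshold for convex sets within distance $D$ of $x$ is exactly $\tanh(D)/D$.

The algorithms use exact real arithmetic. The lower bounds are worst-case statements and do not exclude efficient oracles for structured sets. Appendix A contains the proofs.

## 2 SETTING AND GEOMETRY

Let $\mathcal M$ be a complete, connected Riemannian manifold of dimension $N\ge2$. We write $\overline B$ for closed balls and $\mathsf P_a$ for parallel transport along $t\mapsto\operatorname{Exp}_x(ta)$, $0\le t\le1$. A set is *convex* if any two of its points $p,q$ are joined by a unique minimizing geodesic $\gamma_{pq}\colon[0,1]\to\mathcal M$ and contains that geodesic. Convexity of functions is also meant geodesically.

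**Assumption 2.1** (bounded geometry). For some $K>0$, all sectional curvatures lie in $[-K,K]$ and the injectivity radius is at least $\pi/\sqrt K$.

Every compact manifold, and every Hadamard manifold of bounded curvature, satisfies this assumption for some $K$. It remains true when $K$ increases.

**Definition 2.2** (strong convexity; Scieur et al., 2026). A compact convex set $\mathcal C$ is *$\alpha$-strongly convex*, for $\alpha>0$, if
$$\overline B\big(\gamma_{pq}(t),\ \alpha t(1-t)d^2(p,q)\big)\subseteq\mathcal C\qquad(p,q\in\mathcal C,\ 0\le t\le1).\tag{1}$$

**Definition 2.3** (instances and targets). An *instance* consists of a compact convex set $\mathcal C$, a bound $D\ge\operatorname{diam}\mathcal C$, a point $x\in\mathcal C$, and a unit vector $u\in T_x\mathcal M$. Put
$$\ell(q):=\langle u,\operatorname{Log}_xq\rangle,\qquad\Gamma:=\max_{q\in\mathcal C}\ell(q)\ge0.$$
An *$\eta$-target* is a point $q\in\mathcal C$ with $\ell(q)\ge\eta\Gamma$.

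This is the multiplicative accuracy of Lacoste-Julien et al. (2013). For strongly convex instances we use the scale-invariant quantities
$$\chi:=\sqrt{\frac{\alpha}{KD}},\qquad\theta:=\tfrac16\min\{1,\chi\}.$$
An algorithm knows $\mathcal M$, $x$, $u$, and the parameters. It learns about $\mathcal C$ through queries.

**Definition 2.4** (queries).

- A *separation query* at $q$ confirms $q\in\mathcal C$ when this holds. Otherwise it returns a unit $\nu\in T_q\mathcal M$ with $\langle\nu,\operatorname{Log}_qp\rangle\le0$ for all $p\in\mathcal C\cap\overline B(q,K^{-1/2})$.
- A *projection query* at $q\in\overline B(x,D+K^{-1/2})$ returns a nearest point of $\mathcal C$.
- When $\overline B(x,D)$ is convex, a *convex query* submits a continuous convex function on this ball and receives one of its minimizers over $\mathcal C$.

A projection $y\ne q$ supplies the separating vector $\nu=-\operatorname{Log}_qy/d(q,y)$ (Lemma A.2). At points farther than $K^{-1/2}$ from $\mathcal C$, every unit vector is a valid answer. If $\mathcal M$ is Hadamard or $\sqrt KD\le1/4$, each projection query is a convex query. Convex queries are then the strongest of the three.

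## 3 A CERTIFIED APPROXIMATE ORACLE

The logarithmic image $\operatorname{Log}_x\mathcal C$ need not be convex, so a separating vector transported to $T_x\mathcal M$ can cut off feasible points. Within distance $r$ of $x$, the error of this cut is $O(Kr^3)$.

Consider the chord from $x$ to an exact maximizer at distance $\delta$. By (1), the point at fraction $\eta$ of this chord has a feasible ball of radius about $\alpha\eta\delta^2$ around it. This radius exceeds the cut error $K\eta^3\delta^3$ when $\eta\lesssim\sqrt{\alpha/(K\delta)}$. The clearance that protects an inexact update in Anonymous (2026) therefore also protects this point from inexact cuts.

---
**Algorithm 1** Tangent ellipsoid search, with separation (S) or projection (P)

**Require:** radii $r>\sigma>0$

1. Record $x$ and set $\mathcal E\leftarrow\overline B(0,r)\subset T_x\mathcal M$.
2. Repeat the following $\lceil2N(N+1)\log(2r/\sigma)\rceil$ times, with $a$ the centre of $\mathcal E$.
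   - If $\|a\|>r$, set $w\leftarrow a$. Otherwise query $q=\operatorname{Exp}_xa$.
   - In (S), the query is *accepted* if $q\in\mathcal C$, and then $q$ is recorded. In (P), it is accepted if its projection $y$ satisfies $d(q,y)<9\sigma$, and then $y$ is recorded.
   - After an accepted query set $w\leftarrow-u$. After a rejected query set $w\leftarrow\mathsf P_a^{-1}\nu$.
   - Replace $\mathcal E$ by the ellipsoid of least volume containing $\{b\in\mathcal E:\langle w,b-a\rangle\le0\}$.
3. Return a recorded point with the largest value of $\ell$.
---

Each iteration uses $O(N^2)$ arithmetic operations and a bounded number of exponentials, logarithms, and transports.

**Theorem 3.1** (approximate oracle). *Let Assumption 2.1 hold and let $0<\varepsilon\le1$.*

*(i) Strongly convex sets. Suppose $\mathcal C$ is $\alpha$-strongly convex, $\alpha D\le1$, and $0<\eta\le\theta$. A deterministic method making*
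$$O\Big(N^2\log\frac2\varepsilon\,\log\frac2{\alpha D\varepsilon}\Big)$$
*separation queries returns $q\in\mathcal C$ with $d(x,q)\le\frac65\eta D$ and $\ell(q)\ge0$. If $\Gamma\ge\varepsilon D$, then $q$ is an $\eta$-target.*

*(ii) General convex sets. If $\Gamma\ge\varepsilon D$, a deterministic method making $O(N^2\log(2/\varepsilon))$ projection queries returns a $\frac1{26}\min\{1,\sqrt{\varepsilon/(KD^2)}\}$-target.*

Part (i) also gives the computable stopping certificate $\Gamma\le\max\{\varepsilon D,\ell(q)/\eta\}$. When the modulus dominates the curvature and the space is locally symmetric, no constant factor need be lost.

**Proposition 3.2** (the convex regime). *Let $\mathcal M$ be locally symmetric and satisfy Assumption 2.1. If $\mathcal C$ is $\alpha$-strongly convex and $KD\le\alpha\le1/D$, then $\operatorname{Log}_x\mathcal C$ is convex for every $x\in\mathcal C$. If also $\Gamma\ge\varepsilon D$ with $0<\varepsilon<1$, a $(1-\varepsilon)$-target can be found with a number of separation queries polynomial in $N$ and $\log(2/(\alpha D\varepsilon))$.*

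## 4 CONVERGENCE WITH THE CERTIFIED ORACLE

Let $F$ be $C^1$ near $\mathcal C$ and satisfy
$$0\le F(q)-F(p)-\langle\operatorname{grad}F(p),\operatorname{Log}_pq\rangle\le\tfrac L2d^2(p,q)\qquad(p,q\in\mathcal C).$$
Put $G:=\max_{\mathcal C}\|\operatorname{grad}F\|$ and $h_k:=F(x_k)-\min_{\mathcal C}F$. The target of Theorem 3.1(i) gains only a fraction $\eta$ of the gap, but it lies correspondingly close to $x$. It can therefore replace a short step toward the exact target.

**Corollary 4.1** (feasibility and rate from separation). *Let Assumption 2.1 hold, let $\mathcal C$ be $\alpha$-strongly convex with $\alpha D\le1$, and let $x_0\in\mathcal C$. Put $k_0:=\lceil4/\theta\rceil$ and $\eta_k:=2/(k+k_0)$. While $\operatorname{grad}F(x_k)\ne0$, apply Theorem 3.1(i) at $x_k$ to the normalized negative gradient, with $\eta=2\eta_k$ and $\varepsilon=\eta_k$, obtaining $q_k$. Let $x_{k+1}$ be any point within $\frac\alpha4d^2(x_k,q_k)$ of $\gamma_{x_kq_k}(\frac12)$. Then every iterate is feasible and*
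$$h_k\le\frac{\max\{k_0h_0,\ 4LD^2+12GD\}}{k+k_0}.$$

The tolerance on $x_{k+1}$ is the endpoint rule of Anonymous (2026). Here its oracle-accuracy hypothesis is replaced by a procedure with a proved query bound.

## 5 GEOMETRY OF HARD SETS AND THE MATCHING LOWER BOUND

The lower bound uses many curved directions together with one flat direction.

**Assumption 5.1** (a curved factor and a line). There is a totally geodesic isometric immersion of $Q^{n+1}\times\mathbb R$ into $\mathcal M$, where $n\ge2$ and $Q^{n+1}$ is the sphere of curvature $K/4$ or the hyperbolic space of curvature $-K/4$.

Appendix A.6 verifies both assumptions in the following cases.

| Manifold | Metric | $K$ | $n$ |
|---|---|---|---|
| Positive definite $m\times m$ matrices | $\operatorname{tr}(X^{-1}AX^{-1}B)$ | $1/2$ | $m-2$ |
| $\mathrm{SO}(m)$ | $\frac12\operatorname{tr}(A^\top B)$ | $1$ | $m-4$ |
| $\mathrm{Gr}(p,m)$, $2\le p\le m/2$ | Euclidean norm of the principal angles | $4$ | $m-p-2$ |

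**Our main result** is that the square root in Theorem 3.1 cannot be improved on these spaces.

**Theorem 5.2** (query lower bound). *Let Assumptions 2.1 and 5.1 hold. Let $\alpha,D>0$ satisfy $\alpha D\le1/32$, and suppose that $\mathcal M$ is Hadamard or $\sqrt KD\le1/4$. There are $x$, $u$, and a family of $\alpha$-strongly convex sets containing $x$, each equipped with answers to convex queries, with the following properties.*

*(i) Every member has diameter at most $D$ and gap $\Gamma\ge\alpha D^2/17$.*

*(ii) For every randomized algorithm making at most $T$ convex queries, there is a member $\mathcal C$ on which its output $q$ satisfies*
$$\Pr\big[q\in\mathcal C\ \text{ and }\ \ell(q)>400\,\chi\,\alpha D^2\big]\le(T+1)e^{-n/8}.$$

*In particular, finding a $10^4\chi$-target with probability at least $\frac12$ on every member requires $T\ge\frac12e^{n/8}-1$.*

Taking $\alpha=17\varepsilon/D$ shows that Theorem 3.1(ii) also has the optimal order for $\varepsilon\le1/544$. Thus, for fixed $K$ and $D$, a small gap of order $\varepsilon$ yields an efficiently attainable value of order $\varepsilon^{3/2}$, and no more in the worst case. For $\chi\le10^{-4}$, the theorem also excludes additive accuracy $\alpha D^2/60$. An oracle with vanishing error therefore cannot be built from subexponentially many convex queries.

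The proof constructs a convex set whose boundary contains a whole cone of geodesics from $x$. The function $\ell$ vanishes on this cone, but on smaller cones inside it $\ell$ is at most a negative multiple of $Kr^3$ at distance $r$. Flat space admits no such set, because $\ell$ would vanish on the convex hull of the cone. Lytchak & Petrunin (2022) study related curvature constraints on geodesics in convex hypersurfaces.

We retain one random geodesic of the cone and hide it, as in lower bounds for Euclidean norm maximization (Brieden et al., 2001). We then thicken the set to make it strongly convex, which adds about $\alpha Dr$ to $\ell$. The hidden geodesic now gives a value of order $\alpha D^2$. The visible part gives only
$$\max_r\,(\alpha Dr-Kr^3)\asymp\chi\,\alpha D^2.$$

The same construction turns a polytope $P$ in the unit ball of $\mathbb R^n$ into an explicit set $\mathcal C(P)$, defined in Appendix A.7.

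**Proposition 5.3** (explicit instances). *There is a universal constant $c$ with the following property. Fix the sequence of positive definite cones, of rotation groups, or of Grassmannians $\mathrm{Gr}(2,m)$. Fix $\alpha,D$ as in Theorem 5.2 with $17c\chi<1$. Given a rational polytope $P$, it is NP-hard to distinguish $\Gamma\ge\alpha D^2/17$ from $\Gamma\le c\chi\alpha D^2$ for the $\alpha$-strongly convex set $\mathcal C(P)$.*

In constant curvature, the attainable fraction does not degenerate with the modulus.

**Proposition 5.4** (constant curvature). *Let $\mathcal C$ be compact and convex with $x\in\mathcal C\subseteq\overline B(x,D)$; here $D$ bounds only the distance from $x$.*

*(i) On the unit sphere with $D<\pi/2$, the gnomonic chart at $x$ maps $\mathcal C$ and each set $\{\ell\ge h\}$, $h\ge0$, to Euclidean convex sets.*

*(ii) In $(n+1)$-dimensional hyperbolic space of curvature $-1$, for $0<\varepsilon\le1$, one can find $q\in\mathcal C$ with $\ell(q)\ge\frac{\tanh D}D\Gamma-\varepsilon$ using $O(\log(2/\varepsilon))$ convex queries. For $0<\delta\le\frac12$, an algorithm making $T$ convex queries exceeds the fraction $(1+2\delta^2)\frac{\tanh D}D$ with worst-case probability at most $(T+1)e^{-n\delta^2/2}$.*

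Part (i) covers $\mathrm{SO}(3)$ through its spherical cover. Its oracle is therefore not representative of rotation groups in high dimension.

## 6 CONCLUSION AND LIMITATIONS

In the ranges of Theorem 5.2, the fraction of the Frank–Wolfe gap attainable with polynomially many queries has order $\min\{1,\sqrt{\alpha/(KD)}\}$. On these matrix manifolds, linear optimization can be exponentially harder than projection, even on arbitrarily small strongly convex sets. Short Frank–Wolfe steps can nevertheless be matched from separation alone.

The constants $\frac16$ and $10^4$ are not optimized, and we do not analyse bit complexity or practical speed. The lower bound is exponential in the matrix size, which can be much smaller than the manifold dimension. It does not cover products of copies of $\mathrm{SO}(3)$, geodesic balls, or matrix intervals.

## A PROOFS

Sections A.1–A.3 prove the positive results, with the metric rescaled so that $K=1$. Sections A.4–A.5 prove the query lower bound, with $K=4$. Sections A.6–A.8 treat the examples and the remaining propositions.

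### A.1 Comparison estimates

We use the following consequences of Assumption 2.1 with $K=1$, given by Hessian and Rauch comparison (Petersen, 2016).

- Balls of radius below $\pi/2$ are convex.
- At distance $d<\pi$ from $p$, the Hessian of $\frac12d^2(\cdot,p)$ has eigenvalues in $[d\cot d,\,d\coth d]$. For $d\le1$ it therefore differs from the identity by at most $0.36\,d^2$. Also, $\operatorname{Hess}\cos d(\cdot,p)\preceq-\cos d(\cdot,p)\,I$.
- For $r\le1$, $\operatorname{Exp}_x$ is $(\sinh r/r)$-Lipschitz on $\overline B(0,r)$, and $\operatorname{Log}_x$ is $(r/\sin r)$-Lipschitz on $\overline B(x,r)$.

The first lemma is a form of an estimate of Karcher (1977).

**Lemma A.1** (change of base point). *Let $\|a\|,\|b\|\le r\le\frac12$, $q=\operatorname{Exp}_xa$, and $p=\operatorname{Exp}_xb$. Then*
$$\|\mathsf P_a^{-1}\operatorname{Log}_qp-(b-a)\|\le\tfrac32r^3.$$

*Proof.* Along $c(t)=\operatorname{Exp}_x(ta)$, the field $V(t)=\operatorname{Log}_{c(t)}p$ satisfies $V(0)=b$ and $V'=-\operatorname{Hess}(\frac12d^2(\cdot,p))\,\dot c$. Since $d(c(t),p)\le2r\le1$, we have $\|V'+\dot c\|\le0.36(2r)^2r$. Integrate in a parallel frame. □

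**Lemma A.2** (projections separate). *Let $y$ be a nearest point of a compact convex set $\mathcal C$ to $q\notin\mathcal C$, and put $s=d(q,y)$. If $p\in\mathcal C$ and $d(p,q)\le1$, then $\nu=-\operatorname{Log}_qy/s$ is defined and*
$$d(y,p)\le d(q,p),\qquad\langle\nu,\operatorname{Log}_qp\rangle\le-0.3\,s.$$

*Proof.* We have $s\le1$. The unit-speed geodesic from $y$ to $p$ has length $l\le2$ and lies in $\mathcal C\cap\overline B(q,1)$. Along it, $f=\cos d(q,\cdot)$ satisfies $f''+f\le0$ and $f'(0)\le0$. Hence
$$0<\cos d(q,p)=f(l)\le\cos s\cos l,$$
which gives $l\le d(q,p)$.

The geodesic from $q$ to $y$ thus lies in $\overline B(p,1)$, where the Hessian of $\frac12d^2(\cdot,p)$ is at least $0.64$. Therefore
$$0\ge\tfrac12d^2(y,p)-\tfrac12d^2(q,p)\ge s\langle\nu,\operatorname{Log}_qp\rangle+0.32s^2.\qquad\square$$

### A.2 Proof of Theorem 3.1

**Lemma A.3** (a surviving ball). *Suppose $B:=\overline B(b^*,\sigma)\subseteq\overline B(0,r)$, and every cut following a rejected query in Algorithm 1 retains $B$. Then some accepted centre satisfies $\langle u,a\rangle\ge\langle u,b^*\rangle$.*

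*Proof.* Suppose not. Then all three kinds of cut retain the half-ball $\{b\in B:\langle u,b-b^*\rangle\ge0\}$. A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$ (Grötschel et al., 1988, Chapter 3). The final volume is therefore at most $2^{-N}\operatorname{vol}B<\frac12\operatorname{vol}B$, a contradiction. □

Let $q^*$ maximize $\ell$ over $\mathcal C$. For the value of $\eta$ in use, put $b^*:=\eta\operatorname{Log}_xq^*$, so that $\langle u,b^*\rangle=\eta\Gamma$.

*Proof of part (i).* For each $\delta=2^{-j}D$ with $0\le j\le\log_2(1/\varepsilon)$, run (S) with
$$r=\tfrac65\eta\delta,\qquad\sigma=\tfrac1{10}\alpha\eta\delta^2,$$
and return the best output. We have $r\le\frac15\sqrt{\alpha D}\le\frac15$ and $2r/\sigma=24/(\alpha\delta)$. This gives the query count and the distance bound. Recording $x$ ensures $\ell(q)\ge0$.

If $\Gamma\ge\varepsilon D$, then $d(x,q^*)\ge\varepsilon D$, so one of the scales satisfies $\delta/2<d(x,q^*)\le\delta$. Fix it. Since $2\sigma\le\eta\delta/5$, the ball $\overline B(b^*,2\sigma)$ lies in $\overline B(0,r)$. Its image under $\operatorname{Exp}_x$ lies within $2.02\sigma$ of $\gamma_{xq^*}(\eta)$. Using $\eta\le\frac16$,
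$$2.02\,\sigma\le\tfrac5{24}\alpha\eta\delta^2\le\alpha\eta(1-\eta)d^2(x,q^*).$$
By (1), this image lies in $\mathcal C$.

Let $a$ be a rejected centre, $w=\mathsf P_a^{-1}\nu$, and $b\in\overline B(b^*,\sigma)$. Then $\operatorname{Exp}_x(b+\sigma w)$ is feasible and within distance $2r\le1$ of the query. Separation and Lemma A.1 give
$$\langle w,b-a\rangle+\sigma\le\tfrac32r^3\le2.6\,\eta^3\delta^3\le\sigma,$$
where the last step uses $\eta^2\le\alpha/(36\delta)$. Thus the cut retains $\overline B(b^*,\sigma)$, and Lemma A.3 supplies a recorded $\eta$-target. □

*Proof of part (ii).* Before rescaling, increase $K$ if necessary so that $KD^2\ge\varepsilon$. Doing so minimally does not change the asserted fraction. With $K=1$, run (P) with
$$\eta=\frac{\sqrt\varepsilon}{13D}\le\frac1{13},\qquad r=2\eta D=\frac{2\sqrt\varepsilon}{13},\qquad\sigma=r^3.$$
The query count follows from $2r/\sigma=169/(2\varepsilon)$. Since $\|b^*\|\le r/2$, we have $\overline B(b^*,\sigma)\subseteq\overline B(0,r)$.

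At a rejected centre, apply Lemmas A.1 and A.2 to the feasible point $\operatorname{Exp}_xb^*$. They give
$$\langle w,b^*-a\rangle\le-2.7\sigma+1.5\sigma\le-\sigma,$$
so the cut retains $\overline B(b^*,\sigma)$. By Lemma A.3, some accepted centre has $\langle u,a\rangle\ge\eta\Gamma$. Its recorded projection $y$ lies in $\overline B(x,r)$, by Lemma A.2 with $p=x$. The Lipschitz bound on $\operatorname{Log}_x$ gives
$$\ell(y)\ge\eta\Gamma-10r^3=\eta\Gamma-\tfrac{80}{169}\eta\varepsilon D\ge\tfrac12\eta\Gamma.\qquad\square$$

### A.3 Proofs of Proposition 3.2 and Corollary 4.1

*Proof of Proposition 3.2.* With $K=1$, the hypotheses give $D\le1$. Let $v,v+w\in A:=\operatorname{Log}_x\mathcal C$ and $c(s)=\operatorname{Exp}_x(v+sw)$. We first bound the acceleration of $c$, following the approach of Criscitiello & Boumal (2023).

For the variation $\operatorname{Exp}_x(t(v+sw))$, put $V=\partial_t$, $J=\partial_s$, and $Z=\nabla_sJ$. Primes denote $\nabla_t$, and $R$ is the curvature tensor. Differentiate the Jacobi equation $J''+R(J,V)V=0$ in $s$. Using $\nabla R=0$ and the first Bianchi identity gives
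$$Z''+R(Z,V)V=-4R(J,V)J',\qquad Z(0)=Z'(0)=0.$$
Here $\|V\|\le D\le1$, and polarization of the sectional bound gives $\|R\|\le\frac43$. Comparison with $y''=y$ yields $\|J\|\le\|w\|\sinh t$ and $\|J'\|\le\|w\|\cosh t$. The same comparison gives
$$\|\nabla_s\dot c\|=\|Z(1)\|\le\tfrac{16}3D\|w\|^2\int_0^1\sinh(1-t)\sinh t\cosh t\,dt\le\tfrac87D\|w\|^2,$$
because the integral equals $\frac16\sinh2-\frac13\sinh1<0.213$.

Expand $c$ in normal coordinates at $c(\frac12)$. The distance from this point to the geodesic midpoint of $c(0)$ and $c(1)$ is at most $\frac17D\|w\|^2+O(\|w\|^3)$, uniformly by compactness. By (1), that midpoint has a feasible ball of radius at least
$$\tfrac\alpha4\sin^2(1)\|w\|^2\ge\tfrac16D\|w\|^2.$$
Hence $v+w/2\in A$ whenever $\|w\|$ is sufficiently small. The set $A$ is closed and star-shaped, so it is connected and, by repeated bisection, locally convex. The Tietze–Nakajima theorem states that such a subset of Euclidean space is convex.

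Theorem 3.1(i) with $\eta=\frac16$ gives $q\in\mathcal C$ with $d(x,q)\ge\varepsilon D/6$. By (1), $A$ contains the ball of radius $\alpha d^2(x,q)/8$ about $\frac12\operatorname{Log}_xq$. Also $A\subseteq\overline B(0,D)$, and separation queries decide membership in $A$.

Linear optimization over a convex body with known inner and outer balls takes a number of membership queries polynomial in the dimension and in the logarithms of the radius ratio and the inverse relative accuracy (Grötschel et al., 1988, Section 4.3). Apply this with additive accuracy $\varepsilon^2D$, contracting slightly toward the inner centre to obtain exact feasibility. □

*Proof of Corollary 4.1.* The choice of $k_0$ gives $2\eta_k\le\theta$, and (1) gives feasibility. Let $\ell_k$ and $\Gamma_k$ denote the linear function and gap at $x_k$, and put $d_k=d(x_k,q_k)$. Theorem 3.1(i) gives
$$d_k\le\tfrac{12}5\eta_kD,\qquad\ell_k(q_k)\ge2\eta_k(\Gamma_k-\eta_kD).$$
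Convexity gives $\|\operatorname{grad}F(x_k)\|\Gamma_k\ge h_k$. Use smoothness up to the midpoint and the gradient bound from there to $x_{k+1}$. Since $\alpha D\le1$,
$$h_{k+1}\le(1-\eta_k)h_k+GD\eta_k^2+\tfrac L8d_k^2+\tfrac{G\alpha}4d_k^2\le(1-\eta_k)h_k+(LD^2+3GD)\eta_k^2.$$
Let $H$ be the numerator in the statement and $j=k+k_0$. The bound holds at $k=0$. If $h_k\le H/j$, then $h_{k+1}\le H(j-1)/j^2\le H/(j+1)$. □

### A.4 Construction of the hard sets

Assume the hypotheses of Theorem 5.2 and rescale so that $K=4$. Then $Q=Q^{n+1}$ has curvature $\varsigma\in\{-1,1\}$. Either $\mathcal M$ is Hadamard, and then $\varsigma=-1$, or $D\le\frac18$. Write $(\operatorname{sn},\operatorname{cs})$ for $(\sin,\cos)$ when $\varsigma=1$ and for $(\sinh,\cosh)$ when $\varsigma=-1$.

Fix $p_0\in Q$ and a unit vector $e$, and identify $T_{p_0}Q$ with $\mathbb Re\oplus\mathbb R^n$. For $p\in Q$, let $r=d(p_0,p)$ and let $\omega$ be the angle between $\operatorname{Log}_{p_0}p$ and $e$. On the sphere we consider only $r<\pi/2$. The gnomonic or Klein chart
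$$\pi(p)=(y_0,y):=\frac{\operatorname{sn}r}{r\operatorname{cs}r}\operatorname{Log}_{p_0}p$$
maps geodesic segments to straight segments. In this chart, $W_{\max}:=\{\|y\|\le y_0\}$ is the cone $\cos\omega\ge c_0:=1/\sqrt2$. Define
$$g(p):=\operatorname{sn}(r)\cos\omega+c_0(r-\operatorname{sn}r).$$

**Lemma A.4** (the boundary surface). *The function $\varsigma g$ is concave on $\pi^{-1}(W_{\max})$, and*
$$\varsigma\,(r\cos\omega-g)=|r-\operatorname{sn}r|\,(\cos\omega-c_0).\tag{2}$$

*Proof.* Identity (2) follows from $\varsigma(r-\operatorname{sn}r)\ge0$.

The function $\operatorname{sn}(r)\cos\omega$ is an ambient linear coordinate on the sphere or hyperboloid. Its Hessian is $-\varsigma\operatorname{sn}(r)\cos\omega$ times the identity. The function $r-\operatorname{sn}r$ is $C^2$. Its Hessian has radial eigenvalue $\varsigma\operatorname{sn}r$ and transverse eigenvalue
$$(1-\operatorname{cs}r)\frac{\operatorname{cs}r}{\operatorname{sn}r}=\varsigma\operatorname{sn}r\,\frac{\operatorname{cs}r}{1+\operatorname{cs}r}.$$
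The eigenvalues of $\operatorname{Hess}(\varsigma g)$ are therefore
$$-\operatorname{sn}r\,(\cos\omega-c_0)\qquad\text{and}\qquad-\operatorname{sn}r\Big(\cos\omega-c_0\frac{\operatorname{cs}r}{1+\operatorname{cs}r}\Big).$$
Both are nonpositive when $\cos\omega\ge c_0$. □

Write points of $Q\times\mathbb R$ as $(p,s)$, and put
$$\rho:=D/2,\qquad x:=(p_0,0),\qquad o:=(p_0,\rho),\qquad u:=\varsigma(\partial_s-e)/\sqrt2.$$
Geodesics of $\mathcal M$ of length at most $D$ are minimizing. The immersion therefore preserves distances on the product ball of radius $\rho$ about $o$. We identify that ball with its image in the convex ball $U:=\overline B(o,\rho)\subseteq\overline B(x,D)$ of $\mathcal M$. On it,
$$\ell(p,s)=\varsigma(s-r\cos\omega)/\sqrt2.$$

For a closed convex set $W\subseteq W_{\max}$ containing $0$, define
$$E_W:=\big\{(p,s):\ \pi(p)\in W,\ \ \varsigma(s-g(p))\le0,\ \ r^2+(s-\rho)^2\le\rho^2\big\}.$$
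This set is compact and contains $x$. It is convex by Lemma A.4.

On $U$, put $\psi_W:=\operatorname{dist}(\cdot,E_W)$ if $\mathcal M$ is Hadamard, and $\psi_W:=\frac12\sin(2\operatorname{dist}(\cdot,E_W))$ otherwise. In both cases $\psi_W$ is $1$-Lipschitz and lies between $\frac12\operatorname{dist}(\cdot,E_W)$ and $\operatorname{dist}(\cdot,E_W)$. The hard set is
$$\mathcal C_W:=\{q\in U:\psi_W(q)\le\mu(q)\},\qquad\mu(q):=2\alpha\big(\rho^2-d^2(q,o)\big).\tag{3}$$

**Lemma A.5** (strong convexity). *The set $\mathcal C_W$ contains $x$, has diameter at most $D$, and is $\alpha$-strongly convex in $\mathcal M$.*

*Proof.* Compactness and the first two claims follow from (3). Take distinct $q_0,q_1\in\mathcal C_W$ and $0<t<1$. Put $l=d(q_0,q_1)$, $q_t=\gamma_{q_0q_1}(t)\in U$, and $\beta=\alpha t(1-t)l^2$. Hessian comparison gives $\operatorname{Hess}d^2(\cdot,o)\succeq1.98\,I$ on $U$ in both cases, so
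$$\mu(q_t)\ge(1-t)\mu(q_0)+t\mu(q_1)+1.98\beta.\tag{4}$$
We claim that
$$\psi_W(q_t)\le(1-t)\psi_W(q_0)+t\psi_W(q_1)+0.03\beta.\tag{5}$$
On a Hadamard manifold this holds because the distance to a convex set is convex.

In the other case we use an inequality of Alexander & Bishop (2003), whose short proof we include. The ball $U$ is a $\mathrm{CAT}(4)$ space. Let $z_i\in E_W$ be nearest to $q_i$. The quadrilateral $q_0q_1z_1z_0$ has perimeter at most $\frac12$. By Reshetnyak's majorization theorem (Alexander et al., 2024), there is a convex quadrilateral with the same side lengths in the sphere of curvature $4$, and a $1$-Lipschitz map from it to $U$ taking each side isometrically to the corresponding side.

Rescale that sphere to the unit sphere. There, the sine of the distance to the side corresponding to $z_0z_1$ equals the Euclidean distance to the convex cone spanned by that side. This is a convex, positively homogeneous function on $\mathbb R^3$. Since the segment $z_0z_1$ lies in $E_W$, we obtain
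$$\psi_W(q_t)\le f(t):=\frac{\sin(2(1-t)l)\,\psi_W(q_0)+\sin(2tl)\,\psi_W(q_1)}{\sin2l}.$$
Now $\psi_W(q_i)\le2\alpha\rho^2$ and $l\le\frac18$. Hence $f\le2\alpha\rho^2/\cos l$ and $f''=-4l^2f\ge-12\alpha\rho^2l^2$. It follows that $f(t)$ exceeds its linear interpolant by at most $6\rho^2\beta\le0.03\beta$. This proves (5).

By (4) and (5), $\Phi:=\psi_W-\mu$ satisfies $\Phi(q_t)\le-1.9\beta$. On $U$, its Lipschitz constant is at most $1+4\alpha\rho\le\frac{17}{16}$. Thus $\Phi<0$ along any path of length at most $\beta$ from $q_t$, as long as the path stays in $U$. The path cannot reach $\partial U$, where $\Phi\ge0$. Therefore $\overline B(q_t,\beta)\subseteq\mathcal C_W$. □

**Lemma A.6** (the two gap values).

*(i) If $W$ contains the ray $\mathbb R_+(1,\xi)$ for a unit vector $\xi$, then $\max_{\mathcal C_W}\ell\ge\alpha D^2/17$.*

*(ii) Let $0<\zeta\le1$. If every point of $E_W$ with $r\ge\sqrt{\alpha D}$ satisfies $\|y\|^2\le(1-\zeta)y_0^2$, then $\max_{\mathcal C_W}\ell\le267\,\zeta^{-1/2}\chi\,\alpha D^2$.*

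*Proof.* (i) Let $p=\operatorname{Exp}_{p_0}(\frac\rho3(e+\xi))$. Then $r=\sqrt2\rho/3$, $\cos\omega=c_0$, and $g(p)=\rho/3$. The point $(p,\rho/3)$ has squared distance $\frac23\rho^2$ from $o$, so it lies in $E_W$.

Put $h=\alpha\rho^2/3\le\rho/192$ and $q=(p,\rho/3+\varsigma h)$. Then $d^2(q,o)\le\frac34\rho^2$, and
$$\psi_W(q)\le h\le\alpha\rho^2/2\le\mu(q).$$
Thus $q\in\mathcal C_W$, and $\ell(q)=h/\sqrt2=\alpha D^2/(12\sqrt2)\ge\alpha D^2/17$.

(ii) Put $\lambda=\alpha D\le\frac1{32}$. Let $q\in\mathcal C_W$, let $z=(p,s)\in E_W$ be nearest to it, and put $\delta=d(q,z)$. By (2) and the definition of $E_W$,
$$\Delta:=-\sqrt2\,\ell(z)=\varsigma(r\cos\omega-s)\ge|r-\operatorname{sn}r|(\cos\omega-c_0)\ge0.$$
In particular, $0\le s\le r+\Delta$. We also have $\rho^2-d^2(z,o)\le2\rho s$, and $d^2(\cdot,o)$ is $2\rho$-Lipschitz on $U$. Hence
$$\delta/2\le\mu(q)\le2\lambda(s+\delta),$$
which gives $\delta\le5\lambda(r+\Delta)$. Since $\operatorname{Log}_x$ is $2$-Lipschitz on $U$,
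$$\ell(q)\le-\Delta/\sqrt2+10\lambda(r+\Delta)\le10\lambda r-\Delta/3.\tag{6}$$

If $r<\sqrt\lambda$, the right side is at most $10\lambda^{3/2}$. Otherwise,
$$\cos\omega-c_0\ge(2-\zeta)^{-1/2}-2^{-1/2}\ge\frac{\zeta}{4\sqrt2}.$$
Also $|r-\operatorname{sn}r|\ge r^3/7$, since $r\le\frac1{16}$ in the spherical case. Thus $\Delta\ge\zeta r^3/40$, and (6) gives
$$\ell(q)\le\max_{r\ge0}\Big(10\lambda r-\frac{\zeta r^3}{120}\Big)=\frac{400}3\,\zeta^{-1/2}\lambda^{3/2}.$$
Finally, $\lambda^{3/2}=2\chi\alpha D^2$ when $K=4$. □

### A.5 Proof of Theorem 5.2

**Lemma A.7** (local agreement defeats convex queries). *Let $\mathcal M$ satisfy Assumption 2.1, and suppose it is Hadamard or $\sqrt KD\le\frac14$. Let $\mathcal C_0\subseteq\mathcal C_\xi\subseteq\overline B(x,D)$ be compact convex sets, with $\xi$ random. Suppose that for each fixed $q\in\mathcal C_0$, with probability at least $1-p$, the two sets coincide near $q$. Then answers to convex queries can be fixed so that every algorithm making at most $T$ queries has, for some $\xi$, probability at most $(T+1)p$ of returning a point of $\mathcal C_\xi\setminus\mathcal C_0$.*

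*Proof.* Fix an answer to every query for $\mathcal C_0$. For $\mathcal C_\xi$, use the same answer whenever it is valid, and any minimizer otherwise. An answer for $\mathcal C_0$ is valid for $\mathcal C_\xi$ if the sets coincide near it, because a local minimizer of a convex function over a convex set is global.

Fix the random choices of the algorithm and run it on $\mathcal C_0$ for at most $T$ queries. If it returns $q\in\overline B(x,D)$, append the convex query $d^2(q,\cdot)$. These at most $T+1$ answers do not depend on $\xi$. With probability at least $1-(T+1)p$, all are valid for $\mathcal C_\xi$.

On this event, the run on $\mathcal C_\xi$ is identical. If its output $q$ lies in $\mathcal C_\xi$, the only valid answer to the appended query is $q$, so $q\in\mathcal C_0$. Average over the random choices of the algorithm and then select $\xi$. □

Let $\xi$ be uniform on the unit sphere of $\mathbb R^n$, and let $B^n$ be the closed unit ball. For $0<\delta\le\frac12$, put $P_\xi^\delta:=\operatorname{conv}(\delta B^n\cup\{\xi\})$. We use two facts:
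$$y\in P_\xi^\delta\setminus\delta B^n\ \Longrightarrow\ \langle y,\xi\rangle\ge\delta\|y\|,\qquad\quad\Pr\big[\langle y,\xi\rangle\ge\delta\|y\|\big]\le e^{-n\delta^2/2}\ \text{ for fixed }y\ne0.\tag{7}$$
For the first, suppose $\langle y/\|y\|,\xi\rangle<\delta$. The linear form $\langle y/\|y\|,\cdot\rangle$ is then at most $\delta$ on $P_\xi^\delta$, which forces $\|y\|\le\delta$. The second is the spherical cap bound (Ball, 1997, Lemma 2.2).

*Proof of Theorem 5.2.* Choose $\tau>0$ so small that points with $\|y\|\le y_0\le5\tau$ have $r<\sqrt{\alpha D}$. Define the closed convex sets
$$W_0:=\{(y_0,y)\in W_{\max}:\ y\in(y_0+\tau)\tfrac12B^n\},\qquad W_\xi:=\{(y_0,y)\in W_{\max}:\ y\in(y_0+\tau)P_\xi^{1/2}\}.$$
The shift $\tau$ makes them agree near the apex. Write $E_0\subseteq E_\xi$ and $\mathcal C_0\subseteq\mathcal C_\xi$ for the associated sets. The family in the theorem is $\{\mathcal C_\xi\}$. Since $W_\xi$ contains $\mathbb R_+(1,\xi)$, Lemmas A.5 and A.6(i) prove part (i).

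Points of $W_0$ with $y_0>5\tau$ satisfy $\|y\|\le0.6\,y_0$. Lemma A.6(ii) with $\zeta=\frac12$ therefore gives
$$\max_{\mathcal C_0}\ell\le400\,\chi\,\alpha D^2.\tag{8}$$

It remains to verify local agreement. By (7), $W_\xi\setminus W_0$ lies in the closed set
$$Z_\xi:=\{(y_0,y):\ \|y\|\ge\tau/2,\ \langle y,\xi\rangle\ge\|y\|/2\},$$
and any fixed point belongs to $Z_\xi$ with probability at most $e^{-n/8}$.

For $q\in U$, the function $d^2(q,\cdot)$ is strictly convex on $U$. The nearest point $z(q)\in E_0$ is therefore unique and, by compactness, continuous in $q$. Fix $q\in\mathcal C_0$. With probability at least $1-e^{-n/8}$, the chart coordinate of $z(q)$ lies outside $Z_\xi$, and then $E_0$ and $E_\xi$ coincide near $z(q)$.

On this event, for every $q'\in U$ near $q$, the point $z(q')$ minimizes $d^2(q',\cdot)$ locally, hence globally, over $E_\xi$. Thus $\psi_{W_0}=\psi_{W_\xi}$ near $q$, and $\mathcal C_0$ and $\mathcal C_\xi$ coincide there. Lemma A.7 and (8) prove part (ii). The last assertion follows from $10^4/17>400$. □

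### A.6 The matrix manifolds

In a symmetric space, a tangent subspace closed under double brackets exponentiates to a totally geodesic submanifold. Orthogonal commuting summands give a local product.

For positive definite matrices, orthonormal directions $A,B$ at the identity span a plane of curvature $-\frac14\|[A,B]\|_F^2\in[-\frac12,0]$. The matrices $\left(\begin{smallmatrix}0&v^\top\\v&0\end{smallmatrix}\right)$ with $v\in\mathbb R^{m-1}$ are closed under double brackets and give constant curvature $-\frac18$. The identity is orthogonal to them and commutes with them, so it supplies the line.

The group $\mathrm{SO}(m)$ has curvature in $[0,\frac12]$ and injectivity radius $\pi$ (Tron et al., 2012). The matrices $\left(\begin{smallmatrix}0&-v^\top\\v&0\end{smallmatrix}\right)$ with $v\in\mathbb R^{m-3}$, acting on the first $m-2$ coordinates, give constant curvature $\frac14$. Rotation of the last two coordinates supplies the line.

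The Grassmannian has curvature in $[0,2]$ and injectivity radius $\pi/2$ (Tron et al., 2012). Split $\mathbb R^m=\mathbb R^{m-p}\oplus\mathbb R^2\oplus\mathbb R^{p-2}$. Consider the subspaces spanned by a line in the first summand, a line in the second, and the whole third. They form a totally geodesic copy of $\mathbb{RP}^{m-p-1}\times\mathbb{RP}^1$, whose first factor has curvature $1$. Its universal cover gives the immersion.

### A.7 Proof of Proposition 5.3

Define $\mathcal C(P):=\mathcal C_W$ by (3), with $W=\{(t,ty):t\ge0,\ y\in P\}$.

Consider 3-CNF formulas with three distinct variables per clause and exactly five occurrences of each variable. For some universal $\epsilon_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_1$ of the clauses (Feige, 1998, Section 2.1). By taking disjoint copies, assume that the number $n$ of variables is a perfect square.

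Let $P$ consist of the vectors $w/\sqrt n$, $w\in[-1,1]^n$, for which the three literal values $\pm w_i$ of each clause sum to at least $-1$. This is a rational polytope in $B^n$ containing $0$. A satisfying assignment gives a unit vector in $P$, so Lemma A.6(i) applies.

In the other case, round any admissible $w$ to its signs. In a violated clause all three literal values are nonpositive, so one variable has $|w_i|\le\frac13$. There are at least $5\epsilon_1n/3$ violated clauses, hence at least $\epsilon_1n/3$ such variables. Thus $\|y\|^2\le1-\zeta$ on $P$, with $\zeta=8\epsilon_1/27$. Lemma A.6(ii) gives the claim with $c=267\zeta^{-1/2}$. □

### A.8 Proof of Proposition 5.4

Use the gnomonic or Klein chart $(y_0,y)$ at $x$, with $y_0$ along $u$, and put $\varrho=\|(y_0,y)\|$. Geodesic convexity of sets is Euclidean convexity in this chart.

(i) Here $\ell=y_0\arctan(\varrho)/\varrho$, so $\{\ell\ge h\}=\{y_0\ge h\varrho/\arctan\varrho\}$. Put $\varrho=\tan r$. The derivative of $\varrho/\arctan\varrho$ with respect to $\varrho$ is $(r-\sin r\cos r)/r^2\ge0$. The derivative of this expression with respect to $r$ is $2\cos r(\sin r-r\cos r)/r^3\ge0$. Thus $\varrho/\arctan\varrho$ is increasing and convex, and the superlevel set is convex.

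(ii) Put $b=\tanh D$. Here $\ell=y_0\operatorname{artanh}(\varrho)/\varrho$, so
$$y_0\le\ell\le y_0D/b\qquad\text{on }\mathcal C\cap\{y_0\ge0\}.$$
The distance to the half-space $\{y_0\ge h\}$ is convex. One query therefore decides whether $\mathcal C$ meets this half-space and, if so, finds a common point. Bisection on $h\in[0,1)$ maximizes $y_0$ to accuracy $\varepsilon$, which proves the first assertion.

For the second, put $b'=b\sqrt{1-\delta^2}$ and
$$\mathcal C_0=[0,\delta b]\times b'\delta B^n,\qquad\mathcal C_\xi=[0,\delta b]\times b'P_\xi^\delta.$$
Both sets lie in $\overline B(x,D)$. The point $(\delta b,b'\xi)$ shows that $\mathcal C_\xi$ has gap at least $\delta D$. On $\mathcal C_0$ we have $\varrho^2\le2\delta^2\le\frac12$, and therefore
$$\ell\le\delta b(1+\varrho^2)\le(1+2\delta^2)\frac{\tanh D}{D}\,\delta D.$$
By (7), $\mathcal C_\xi\setminus\mathcal C_0$ lies in the closed set $\{\|y\|\ge b'\delta,\ \langle y,\xi\rangle\ge\delta\|y\|\}$, which contains any fixed point with probability at most $e^{-n\delta^2/2}$. Lemma A.7 completes the proof. □
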